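# Product-Cell Representations for Testing Independence: Lower Bounds, Optimal Trees and Connection with Communication Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much information a partition-based test of independence has to give up. The tests of Gonzalez, Silva, Videla and Orchard use cells of the form $A^1\times A^2$, and their regret contains the mutual information lost by the partition. For smooth models, we show that the smallest loss achievable with $k$ cells is governed by the rank $\nu$ of a bordered Hessian of the log-likelihood ratio. Every partition into $k$ measurable product cells loses at least order $k^{-2/\nu}$. On compact supports, trees attain this order if the rank is full at one point, and attain it up to logarithms if the rank is constant and neither partial gradient vanishes. Axis-parallel cells in dimension $d$ are generically limited to $k^{-2/d}$. We also construct a density on $\mathbb R^2\times\mathbb R^2$ for which the best tree with $t$ alternating rounds loses exactly order $k^{-2j/(2j+1)}$, where $j=\lfloor t/2\rfloor$, while the optimal exponent is $1$. Finally, we show that two parties need $(\nu+o(1))\log_2(1/\eta)$ bits, and no more, to evaluate a smooth function of this constant-rank type to accuracy $\eta$.

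## I. Introduction

Deciding from i.i.d. samples whether two random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ are independent is a basic task in statistics and signal processing. Many solutions begin by partitioning the observation space. Gretton and Györfi [2] obtained strongly consistent tests from fixed grids. Darbellay and Vajda [3] and Silva and Narayanan [4] estimated mutual information on partitions adapted to the sample.

Gonzalez, Silva, Videla and Orchard [1] treated the choice of the partition as a learning problem, measuring its quality by the regret against an oracle likelihood-ratio test. Their framework asks only that each cell be a product $A^1\times A^2$, so that its probability under independence can be estimated from the marginals. Their implementation is a pruned tree of axis-parallel cuts, and their oracle inequality compares it with the other subtrees of the same tree. This leaves open how small the regret could be with other product cells, and whether trees are the right way to produce them.

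Earlier work covers neighbouring questions. High-resolution quantization theory gives a divergence loss of order $k^{-2/d}$ for $k$ small, regularly shaped cells in dimension $d$ [5], [6]. It gives no lower bound for product cells, which can be long, curved or disconnected. Bhatt *et al.* [7] studied the information retained when one variable is quantized. Distributed testing against independence [8], [9] and correlation estimation [10] use tree-structured descriptions of long blocks of samples, rather than fine descriptions of one sample. The closest ideas come from the theory of exact computation with real-valued messages [11]–[14], discussed in Section VII.

We find the optimal exponent in terms of the rank $\nu$ defined in Section II, which is at most $\min(p,q)+1$. There are three main results.

- No partition into $k$ product cells loses less than order $k^{-2/\nu}$. Neither regularity of the cells nor a tree structure is assumed.
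- Under the conditions of Section IV, trees attain this exponent. When $\nu\le\min(p,q)$, this needs a new construction that alternates many times between cuts in $X$ and cuts in $Y$.
- The alternation is unavoidable. For an explicit density we determine the order of the loss for every fixed number of rounds, and it never reaches the optimal exponent.

For the Gaussian models in the experiments of [1], where $p=q=d/2$, the exponent $2/d$ of axis-parallel cells can therefore be raised to $4/(d+2)$ and no further.

### A. Organization of the Paper

Section II fixes the notation. Section III states the lower bound, and Section IV gives the matching trees. Section V presents the example on rounds. Section VI returns to the empirical statistic of [1], and Section VII discusses related work and limitations. All proofs are in the appendices.

## II. Preliminaries

Let $Z=(X,Y)$ have law $P$, with a density on $\mathbb R^d$, where $d=p+q$. Put $m=\min(p,q)$, $Q=P_X\times P_Y$ and $g=\log(dP/dQ)$. We assume that $I(X;Y)=\mathbb E_Pg$ is finite. Lebesgue measure is written $|\cdot|$. The positive constants $c$ and $C$ may depend on the model and may change from line to line.

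### A. The Divergence and the Loss of a Partition

For a finite Borel partition $\pi$, let $c_A=\log(P(A)/Q(A))$, and let $c_\pi(z)=c_A$ for $z\in A$. Cells of probability zero are ignored. Define
$$D_\pi=\sum_{A\in\pi}P(A)c_A,\qquad L(\pi)=I(X;Y)-D_\pi .$$
The *loss* $L(\pi)$ is the approximation term in the regret decomposition of [1, Sec. IV]. By Stein's lemma, it is also the error exponent that the oracle test gives up when each sample is quantized by $\pi$.

**LEMMA 1.**

i) For $0<\eta\le1$, we have $P(|g-c_\pi|>\eta)\le 3L(\pi)/\eta^2$.

ii) If, on each cell, $g$ lies $Q$-a.e. in an interval of length $\omega$, then $L(\pi)\le\omega^2/8$.

Appendix I contains the proof.

### B. Classes of Partitions

**Definition 1.** An *$X$-round* refines each current cell $A^1\times A^2$ by a finite Borel partition of $A^1$, which may depend on the cell. A *$Y$-round* does the same with $A^2$. A *$t$-round tree* is a partition obtained from $\{\mathbb R^d\}$ by $t$ alternating rounds, starting with either type.

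Each round can be carried out by binary cuts, so these are tree-structured partitions in the usual sense. Among partitions with at most $k$ cells, we denote the infimum of $L(\pi)$ by

- $R_{\rm box}(k)$ when the cells are axis-parallel boxes;
- $R_t(k)$ for $t$-round trees;
- $R_{\rm tree}(k)$ for trees with any number of rounds;
- $R_{\rm prod}(k)$ for arbitrary product cells.

Thus $R_{\rm prod}\le R_{\rm tree}\le R_t$ and $R_{\rm prod}\le R_{\rm box}$. A lower bound on one of these quantities applies to every realization of a data-driven partition in that class.

### C. The Rank of a Model

**Definition 2.** For a smooth function $F(x,y)$, the *bordered mixed Hessian* is the $(p+1)\times(q+1)$ matrix
$$B_F=\begin{pmatrix}F_{xy}&F_x\\ F_y^{\top}&0\end{pmatrix}.$$
We call $F$ *regular of rank $\nu$* on an open set if $F_x\ne0$, $F_y\neq0$ and $\operatorname{rank}B_F=\nu$ throughout that set.

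Here smooth means $C^\infty$. If $\psi'\ne0$, row and column operations show that $B_{\psi\circ F}$ and $B_F$ have the same rank.

## III. Regret Analysis: A Lower Bound for All Product Cells

The lower bound uses the model only near a single point.

**THEOREM 1.** Suppose that, near $z_0$, the function $g$ is smooth and the density of $P$ is bounded away from zero.

i) If $\nu=\operatorname{rank}B_g(z_0)\ge1$, then $R_{\rm prod}(k)\ge c\,k^{-2/\nu}$ for all $k\ge1$.

ii) If none of the $d$ partial derivatives of $g$ vanishes at $z_0$, then $R_{\rm box}(k)\ge c\,k^{-2/d}$ for all $k\geq1$.

Appendix I contains the proof.

Part i) rests on a geometric fact: a product set on most of which $g$ is within $\eta$ of a constant has volume $O(\eta^\nu)$. Part ii) is elementary. For Lipschitz $g$ on a compact support, a fixed grid of cubes already has loss $O(k^{-2/d})$ by Lemma 1. Adapting axis-parallel cuts to the data therefore cannot improve the exponent.

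## IV. Tree-Structured Partitions That Attain the Bound

### A. The Construction

The main construction applies to any regular function.

**PROPOSITION 1.** Let $F$ be regular of rank $\nu$ on a neighbourhood of a compact set $K\subset\mathbb R^d$. For every sufficiently large integer $j$, there is a tree with at most $Cj^d4^{\nu j}$ cells such that $F$ oscillates by at most $C4^{-j}$ on each cell that meets $K$.

The tree has two phases. The first locates, to accuracy $O(2^{-j})$, a point with $2(\nu-1)$ free coordinates at which $F$ takes the value $F(x,y)$. After that phase, the remaining uncertainty equals, up to $O(4^{-j})$, a ratio of two sums, each with one term in $x$ and one in $y$. The second phase resolves this ratio.

**THEOREM 2.** Suppose that $P_X$ and $P_Y$ have compact supports $K_X$ and $K_Y$, and that $g$ extends smoothly to a neighbourhood of $K=K_X\times K_Y$.

i) We have $R_2(k)\le Ck^{-2/(m+1)}$.

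ii) If $g$ is regular of rank $\nu$ near $K$, then for $k\ge2$,
$$R_{\rm tree}(k)\le C\left(\frac{\log^dk}{k}\right)^{2/\nu}.$$

Appendix II proves both statements.

If Theorem 1 applies at a point of full rank $m+1$, part i) shows that $R_{\rm prod}(k)\asymp k^{-2/(m+1)}$. For regular models of smaller rank, part ii) identifies the exponent. In both cases, product-cell partitions that are not trees offer no better exponent.

### B. Gaussian and Analytic Models

**COROLLARY 1.** Let $(X,Y)$ be Gaussian with nonsingular covariance and with cross-covariance of rank $r\ge1$. Then
$$R_{\rm prod}(k)\asymp R_2(k)\asymp k^{-2/(r+1)}.$$

The alternatives in [1, Sec. VIII] have $r=d/2$ and satisfy Theorem 1 ii). For $d=2$ the exponents $2/d$ and $2/(r+1)$ agree. For $d=12$, the largest dimension used there, they are $1/6$ and $2/7$.

Constant rank and compact support can be dropped if the per-sample error is measured by a quantile. Let $e_\epsilon(\pi)$ be the smallest $\eta$ with $P(|g-c_\pi|>\eta)\le\epsilon$.

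**COROLLARY 2.** Let $O$ be a product of two connected open sets, with $P(O)=1$. Suppose that on $O$ the density is continuous and positive, and $g$ is real analytic and not identically zero. Let $\nu=\max_O\operatorname{rank}B_g$. For every sufficiently small $\epsilon>0$ and all $k\ge2$:

i) every partition into at most $k$ product cells has $e_\epsilon(\pi)\ge ck^{-1/\nu}$;

ii) some tree with at most $k$ cells has $e_\epsilon(\pi)\le C_\epsilon(k^{-1}\log^dk)^{1/\nu}$.

Appendix III proves both corollaries.

## V. A Model That Needs Unboundedly Many Rounds

Let $X$ and $Y$ each take values in $([-2,-1]\cup[1,2])\times[0,1]$, with joint density
$$\frac14\left(1+\frac{\operatorname{sgn}(x_1y_1)}2\cdot\frac{x_2+y_2}{|x_1|+|y_1|}\right).\tag{1}$$
The sign factor makes both marginals uniform.

**THEOREM 3.** For the density (1):

i) $R_{\rm box}(k)\asymp k^{-1/2}$;

ii) $c\,k^{-1}\le R_{\rm prod}(k)\le R_{\rm tree}(k)\le Ck^{-1}\log^4k$ for $k\ge2$;

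iii) for every fixed $t\ge2$, with $j=\lfloor t/2\rfloor$,
$$R_t(k)\asymp k^{-2j/(2j+1)},$$
where the constants may depend on $t$.

Appendix IV contains the proof.

The exponents for $2,4,6,\dots$ rounds are thus $2/3,\ 4/5,\ 6/7,\dots$. The lower bounds allow arbitrary measurable cuts and any allocation of the cells among the rounds. In particular, Theorem 2 ii) would be false for any fixed number of rounds.

## VI. Consequences for the Empirical Statistic

Given $n$ samples with empirical law $\hat P_n$, the statistic of [1] is
$$\hat i_\pi=\sum_{A\in\pi}\hat P_n(A)\log\frac{\hat P_n(A)}{\hat P_n(A^1\times\mathbb R^q)\,\hat P_n(\mathbb R^p\times A^2)} .$$
Its regret is $i_n-\hat i_\pi$, where $i_n=n^{-1}\sum_ig(Z_i)$. Theorem 2 of [1] bounds this regret, with high probability, by $i_n-I(X;Y)+\Gamma_n$, where
$$\Gamma_n=\min_T\big[L(\pi_T)+2r_{b_n,\delta_n}(|T|)\big].$$
The minimum runs over the pruned subtrees of an axis-parallel tree with at most $1/b_n$ cells. The explicit penalty of [1] satisfies $r_{b_n,\delta_n}(k)\ge\sqrt k/(b_n\sqrt n)$ for $k\ge2$.

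**COROLLARY 3.**

i) Under the hypotheses of Theorem 1 ii), $\Gamma_n\ge c\,n^{-2/(3d+4)}$ for every sample and every choice of $b_n$ and $\delta_n$.

ii) In the setting of Theorem 2 i), let $\hat g$ be computed from an independent sample, and suppose that $\sup_K|\hat g-g|=O_P(n^{-1/(m+3)})$. Then a two-round tree built from $\hat g$ satisfies
$$|i_n-\hat i_\pi|=O_P\big(n^{-2/(m+3)}\big).$$

Appendix V contains the proof.

The required accuracy of $\hat g$ is never better than $n^{-1/4}$. Boundary-corrected kernel estimators of high order provide it when the density is smooth and positive on a cube. For such densities and scalar $Y$, the regret is $O_P(n^{-1/2})$ in every fixed dimension of $X$.

## VII. Summary and Final Discussion

Without any constraint on the cells, the level sets of a bounded $g$ give loss $O(k^{-2})$. Requiring product cells lowers the exponent to $2/\nu$, and requiring boxes lowers it to $2/d$. Under the conditions of Section IV, requiring a tree costs nothing in the exponent, but bounding its number of rounds can.

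### A. Connection with Communication Complexity

A tree in the sense of Definition 1 is a deterministic protocol between two parties holding $x$ and $y$. Let $F$ be regular of rank $\nu$ near a product of two cubes. Lemma 2 below shows that agreeing on $F(x,y)$ to accuracy $\eta$ takes at least $\nu\log_2(1/\eta)-O(1)$ bits. The tree of Proposition 1 has a fixed branching number in each round, so it does this with
$$\nu\log_2(1/\eta)+O(\log\log(1/\eta))\quad\text{bits}.$$

Ranks of mixed Hessians are classical lower bounds when the messages are smooth real-valued functions and the answer must be exact. This goes back to Abelson [11], and the bordered matrix appears in the theory of economic mechanisms [12], [13]. Luo and Tsitsiklis [14] showed that Abelson's bound can be far from tight in that model, using a root of a polynomial with coefficients $x_i+y_i$. Up to sign, the ratio in (1) is the linear case of their example. To our knowledge, it has not been shown before that the bordered rank is the exact leading constant when bits are counted. That unboundedly many rounds may be needed to reach an optimal constant is known for the information cost of Boolean functions [15].

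### B. Limitations and Future Work

We do not know whether a logarithmic factor is necessary in Theorem 2 ii). When the rank varies and is nowhere full, we determine the exponent for the quantiles of analytic models, but not for the mean loss. The tree of Proposition 1 uses knowledge of $g$; only the two-round tree has been made data-driven here. Finally, our lower bounds concern the representation of a fixed model. They are not minimax bounds for arbitrary tests or estimators of mutual information.

## Appendix I. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $\phi(u)=u-1+e^{-u}\ge0$. For each cell, $\mathbb E_P[e^{-(g-c_A)}\mathbf 1_A]\le e^{c_A}Q(A)=P(A)$. Hence $\mathbb E_P\phi(g-c_\pi)\le L(\pi)$. Since $\phi(u)\ge\eta^2/3$ for $|u|\ge\eta$, Markov's inequality gives i).

In ii), we have $e^{-c_A}=\mathbb E_P[e^{-g}\mid A]$. Hoeffding's lemma then gives $\mathbb E_P[g\mid A]-c_A\le\omega^2/8$. ∎

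The next lemma combines the discrepancy method [16] with Hörmander's estimate for oscillatory integrals [17]. In harmonic analysis, $\det B_F$ is known as the rotational curvature [18, Ch. XI].

**LEMMA 2.** Let $F$ be smooth near $z_0$, with $\operatorname{rank}B_F(z_0)=\nu\ge1$. There are a cube $N$ centred at $z_0$ and constants $C,\eta_0>0$ with the following property. Let $\eta\le\eta_0$ and $a\in\mathbb R$, and let $S=S^1\times S^2\subset N$ be a Borel product set. If $|F-a|\le\eta$ on at least three quarters of $S$, then $|S|\le C\eta^\nu$.

*Proof.* Let $N$ have side $\sigma\le1$, and let $J=[1,1+\sigma]$. Consider the phase
$$\Theta(x,s;y,s')=ss'\,(F(x,y)-a).$$
Its mixed Hessian with respect to $(x,s)$ and $(y,s')$ is
$$\begin{pmatrix}ss'F_{xy}&sF_x\\ s'F_y^\top&F-a\end{pmatrix}.\tag{2}$$
We may assume $|S|>0$, which forces $|a-F(z_0)|\le\eta_0+C\sigma$. For small $\sigma$ and $\eta_0$, the matrix (2) is therefore as close as we wish to $B_F(z_0)$ on the concentric double of $N\times J^2$.

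Choose $\nu$ of the variables $(x,s)$, called $\alpha$, and $\nu$ of the variables $(y,s')$, called $\beta$, that index an invertible submatrix of $B_F(z_0)$. Freeze the other variables. The difference $\Delta(\beta)=\Theta(\alpha,\beta)-\Theta(\alpha',\beta)$ satisfies $|\nabla\Delta|\ge c|\alpha-\alpha'|$, and each of its derivatives is $O(|\alpha-\alpha'|)$.

Let $\chi\ge0$ be a smooth cutoff, equal to $1$ on the range of $\beta$ and supported in its double. Integrating by parts $\nu+1$ times gives
$$\Big|\int e^{i\lambda\Delta}\chi\,d\beta\Big|\le C(1+\lambda|\alpha-\alpha'|)^{-\nu-1}.$$
By Schur's test, the operator with kernel $e^{i\lambda\Theta(\alpha,\beta)}$ has $L^2$ norm at most $C\lambda^{-\nu/2}$. The constant is uniform in $a$ and in the frozen variables. Integrating over those variables and using Cauchy–Schwarz, we obtain
$$\Big|\int_{S\times J^2}e^{i\lambda\Theta}\Big|\le C\lambda^{-\nu/2}|S|^{1/2}.\tag{3}$$

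Take $\lambda=1/(4\eta)$. Then $|\lambda\Theta|\le1$ wherever $|F-a|\le\eta$. The real part of the integral in (3) is thus at least
$$\sigma^2|S|\left(\tfrac34\cos1-\tfrac14\right)\ge\sigma^2|S|/8 .$$
Comparing this with (3) proves the lemma. ∎

*Proof of Theorem 1.* Apply Lemma 2 to $g$, with $N$ small enough that the density is at least $f_0>0$ on $N$. Let $\pi$ have at most $k$ product cells. Suppose that some $\eta\le\min(\eta_0,1)$ satisfies
$$P(|g-c_\pi|>\eta)\le f_0|N|/8.\tag{4}$$
Call $z\in N$ bad if $|g(z)-c_\pi(z)|>\eta$. The bad set has volume at most $|N|/8$. Hence the sets $A\cap N$ of which more than a quarter is bad have total volume at most $|N|/2$. Some other cell therefore has $|A\cap N|\ge|N|/(2k)$, and Lemma 2 gives $\eta\ge ck^{-1/\nu}$.

By Lemma 1, (4) holds whenever $\eta\le1$ and $\eta^2>24L(\pi)/(f_0|N|)$. Thus either $L(\pi)$ exceeds a fixed positive constant, or $L(\pi)\ge ck^{-2/\nu}$. This proves i).

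For ii), shrink $N$ so that every partial derivative of $g$ is at least $c$ in absolute value on $N$. The set $A\cap N$ found above is now a box. Every axis-parallel line meets $\{z\in N:|g(z)-c_A|\le\eta\}$ in a set of length at most $C\eta$. Since three quarters of the box lie in this set, Fubini's theorem bounds each side of the box by $C\eta$. Hence $1/k\le C\eta^d$, and we conclude as before. ∎

## Appendix II. Proofs of Proposition 1 and Theorem 2

We begin with a quantized fixed-point iteration, in the spirit of the shrinking-range protocols of [19]. Distances are in the supremum norm.

**LEMMA 3.** Let $W\subset\mathbb R^r\times\mathbb R^r$ be a closed cube of side $\delta_0$. Suppose that each $(x,y)\in A^1\times A^2$ has a point $w^*=w^*(x,y)\in W$ with
$$w^*=\big(\Lambda_1(x,w^*),\Lambda_2(y,w^*)\big).$$
Here $\Lambda_1$ and $\Lambda_2$ are Borel, and $\varepsilon$-Lipschitz in $w\in W$ with $\varepsilon\le1/2$. Then $2j$ rounds divide $A^1\times A^2$ into at most $4^{rj}$ cells, on each of which $w^*$ stays in a subcube of $W$ of side $\delta_0(1/2+\varepsilon)^j$.

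*Proof.* Suppose that the current cell confines $w^*$ to a cube $W_1\times W_2$ with side $\delta$ and centre $w$. The projection of $\Lambda_1(x,w)$ onto $W_1$ is within $\varepsilon\delta/2$ of the first component of $w^*$. Divide $W_1$ into $2^r$ equal cubes, and split $x$ according to which of them contains that projection. The first component of $w^*$ is then confined to a subcube of $W_1$ of side $\delta(1/2+\varepsilon)$. Do the same with $y$, and repeat. ∎

*Proof of Proposition 1.* Steps 1–3 take place near a fixed point of $K$.

**Step 1: a first-order equation for $F$.** The last row and the last column of $B_F$ are nonzero. Extend them to a basis of the rows and a basis of the columns. The intersection of these bases is an invertible $\nu\times\nu$ submatrix. We can therefore write $x=(x',x'')$ and $y=(y',y'')$, with $x',y'\in\mathbb R^{\nu-1}$, so that
$$\begin{pmatrix}F_{x'y'}&F_{x'}\\F_{y'}^\top&0\end{pmatrix}\ \text{ is invertible.}\tag{5}$$
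The blocks $x''$ and $y''$ may be empty.

Introduce a scalar $\tau$ near $1$. By (5), $(x,\xi,\zeta,y'')=(x,\tau F_{x'},F,y'')$ are local coordinates on $(x,y,\tau)$-space. For fixed $x$, the map $(y,\tau)\mapsto(\tau F_x,F)$ has the same rank as $B_F$, namely $\nu$. Its components $(\xi,\zeta)$ already account for this rank, so $\tau F_{x''}$ does not depend on $y''$ in the new coordinates. Thus
$$\tau F_{x''}=H(x,\tau F_{x'},F)\tag{6}$$
for a smooth function $H(x,\xi,\zeta)$. Varying $\tau$ shows that $H$ is locally homogeneous of degree one in $\xi$.

**Step 2: characteristics.** We use the classical method of characteristics. Fix a base point $(x_0,y_0)$ and a small vector $h$, and put $H^h=h\cdot H$. For fixed $y$, a *characteristic of $F(\cdot,y)$* is a curve $x(s)=(x'(s),x_0''+sh)$, $0\le s\le1$, with
$$\dot x'=-H^h_\xi(x,F_{x'},F).$$
Euler's identity, together with (6) at $\tau=1$ and its derivatives in $x'$ and $y$, gives the following along the curve:
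$$\frac{d}{ds}F=0,\qquad \frac d{ds}F_{x'}=H^h_{x'}+H^h_\zeta F_{x'},\qquad\frac d{ds}F_y=H^h_\zeta F_y .$$
Let $\tau(s)=\exp(-\int_0^sH^h_\zeta)$ and $\xi=\tau F_{x'}$. Then $F$ and $\tau F_y$ are constant along the curve. By homogeneity,
$$\dot x'=-H^h_\xi(x,\xi,\zeta),\qquad\dot\xi=H^h_{x'}(x,\xi,\zeta),$$
where $\zeta$ is the constant value of $F$. This system does not involve $y$, and it is invariant under rescaling $\xi$. Uniqueness of solutions gives:

(∗) If $F(\cdot,y)$ and $F(\cdot,\tilde y)$ have the same value and proportional $x'$-gradients at a starting point, then their characteristics from that point coincide.

**Step 3: a second-order formula.** For $u,v\in\mathbb R^{\nu-1}$, write $\bar u=(u,x_0'')$, $\bar v=(v,y_0'')$ and $G(u,v)=F(\bar u,\bar v)$.

Given $(x,v)$, take $h=x''-x_0''$ and follow the characteristic of $F(\cdot,\bar v)$ backwards from $x(1)=x$. Put $U(x,v)=x'(0)$ and $\tau_1(x,v)=\tau(1)$. By Step 2,
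$$F(x,\bar v)=G(U,v),\qquad\tau_1F_{y'}(x,\bar v)=G_v(U,v).\tag{7}$$
Given $(u,y)$, use (5) and the implicit function theorem to define $V(u,y)$ and $\tau_2(u,y)$ by
$$F(\bar u,y)=G(u,V),\qquad\tau_2F_{x'}(\bar u,y)=G_u(u,V).\tag{8}$$
These maps are smooth jointly in their arguments and the base point. Moreover, $(U,\tau_1)=(x',1)$ when $x''=x_0''$, and $(V,\tau_2)=(y',1)$ when $y''=y_0''$.

Let $(x,y)$ lie in the cube of side $\sigma$ centred at the base point. The quantities
$$U-x',\quad V-y',\quad\partial_vU,\quad\partial_uV,\quad\tau_1-1,\quad\tau_2-1$$
are then all $O(\sigma)$. For small $\sigma$, the map $w=(u,v)\mapsto(U(x,v),V(u,y))$ therefore sends a cube $W$ of side $C\sigma$, centred at $(x_0',y_0')$, into itself, with Lipschitz constant $O(\sigma)$. Let $w^*=(u^*,v^*)$ be its fixed point.

By (8) and (∗), the characteristics of $F(\cdot,y)$ and $F(\cdot,\bar v^*)$ starting at $\bar u^*$ coincide. The latter ends at $x$, by the definition of $U$. Hence
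$$F(x,y)=F(\bar u^*,y)=G(w^*).\tag{9}$$

Now define
$$a(x,w)=\tau_1(x,v)\,[F(x,\bar v)-G(w)],\qquad b(y,w)=\tau_2(u,y)\,[F(\bar u,y)-G(w)],$$
$$E(w)=a+b-(\tau_1+\tau_2-1)\,[F(x,y)-G(w)].$$
By (7)–(9), all three square brackets vanish at $w^*$. Thus $E(w^*)=0$, and at $w^*$,
$$dE=\tau_1F_{y'}(x,\bar v^*)\,dv+\tau_2F_{x'}(\bar u^*,y)\,du-dG=0.$$
Taylor's formula now gives, for $w\in W$,
$$F(x,y)=G(w)+\frac{a(x,w)+b(y,w)}{\tau_1(x,v)+\tau_2(u,y)-1}+O(|w-w^*|^2).\tag{10}$$
Also, $a$ and $b$ are $O(|w-w^*|)$.

**Step 4: the tree.** Cover $K$ by finitely many neighbourhoods in which Steps 1–3 hold, so that all constants are uniform. Take $\sigma=1/j$. Two rounds divide a bounded region containing $K$ into $O(j^d)$ cubes of side $\sigma$. For large $j$, each cube that meets $K$ lies well inside one of these neighbourhoods. We use its centre as the base point and refine it in two phases.

First apply Lemma 3 to $(U,V)$, with $r=\nu-1$ and $\varepsilon=O(1/j)$. Note that $(1/2+\varepsilon)^j\le C2^{-j}$. We obtain at most $4^{(\nu-1)j}$ cells, each with a fixed $w\in W$ such that $|w-w^*|\le C2^{-j}$ throughout the cell.

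On such a cell, $a$ and $\tau_1$ depend only on $x$, while $b$ and $\tau_2$ depend only on $y$. The fraction in (10) equals $e_1+e_2$, where $(e_1,e_2)$ solves
$$e_1=a-(\tau_1-1)(e_1+e_2),\qquad e_2=b-(\tau_2-1)(e_1+e_2).$$
This solution is $O(2^{-j})$, and the right-hand sides are $O(1/j)$-Lipschitz in $(e_1,e_2)$. Apply Lemma 3 again, with $r=1$. It multiplies the number of cells by at most $4^j$ and determines $e_1+e_2$ to within $C4^{-j}$.

By (10), $F$ oscillates by at most $C4^{-j}$ on each resulting cell. The total number of cells is at most $Cj^d4^{\nu j}$. ∎

*Proof of Theorem 2.* For i), assume $p=m$. Cover $K_X$ by $O(\eta^{-m})$ disjoint cubes of side $\eta$, and choose a point $x_i\in K_X$ in each. Over the $i$-th cube, split $K_Y$ according to $\lfloor g(x_i,y)/\eta\rfloor$. Points outside the supports are assigned arbitrarily. There are $O(\eta^{-m-1})$ cells. Since $g$ is Lipschitz on $K$, it oscillates by $O(\eta)$ on each of them. Lemma 1 gives loss $O(\eta^2)$.

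For ii), apply Proposition 1 with the largest $j$ such that $Cj^d4^{\nu j}\le k$. Lemma 1 gives loss at most $C16^{-j}\le C(k^{-1}\log^dk)^{2/\nu}$. Bounded values of $k$ are absorbed in the constant. ∎

## Appendix III. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Separate affine changes of $x$ and $y$ preserve product cells and rounds. We may therefore assume that $(X_i,Y_i)$, $i\le r$, are independent standard Gaussian pairs with correlations $\rho_i\in(0,1)$. The other coordinates are independent of these and do not enter $g$.

Put $\kappa_i=\rho_i/(1-\rho_i^2)$. The submatrix of $B_g$ formed by the first $r$ coordinates and the border has determinant
$$-\Big(\prod_i\kappa_i\Big)\sum_i\kappa_i(y_i-\rho_ix_i)(x_i-\rho_iy_i).$$
This is nonzero when $x_i=y_i=1$ for all $i$. Theorem 1 gives the lower bound.

For the upper bound, discard the other coordinates and fix an integer $J\geq 2$. A Gaussian vector in $\mathbb R^r$ has a quantizer $\hat X$ with $J^r$ values and $\mathbb E|X-\hat X|^2\le CJ^{-2}$ [20, Thm. 6.2]. Use it as the first round. The Gaussian maximum-entropy bound gives
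$$I(X;Y)-I(\hat X;Y)\le\sum_i\tfrac12\log\frac{\mathbb E(Y_i-\rho_i\hat X_i)^2}{1-\rho_i^2}\le CJ^{-2}.$$

Let $\ell=\log\mathbb E_Q[e^g\mid\hat X,Y]$, so that $\mathbb E_P\ell=I(\hat X;Y)$. We have $\mathbb E_Pe^{-\ell}=1$. By Jensen's inequality,
$$\mathbb E_Pe^\ell\le\mathbb E_Qe^{2g}=\prod_i(1-\rho_i^2)^{-1}.$$
In the second round, split $y$ by comparing $\ell$ with the thresholds $\pm\theta_i$, where $\theta_i=2\log(J/(J-i))$ for $0\le i<J$. Put $M=\theta_{J-1}=2\log J$. The additional loss is $\sum_AP(A)(\mathbb E_P[\ell\mid A]-c_A)$, and it has three parts.

- A bounded interval containing $\ell$ has length at most $4e^{|\ell|/2}/J$. By Hoeffding's lemma, these cells contribute at most $2J^{-2}\,\mathbb E_Pe^{|\ell|}$.
- Cells with $\ell\ge M$ have $c_A\ge M$. They contribute at most $\mathbb E_P(\ell-M)^+\le J^{-2}\,\mathbb E_Pe^\ell$.
- A cell with $\ell\le-M$ contributes at most $P(A)\log(e^{-M}Q(A)/P(A))\le J^{-2}Q(A)$.

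Thus $2J^{r+1}$ cells give loss $O(J^{-2})$. ∎

*Proof of Corollary 2.* The argument following (4) proves i) for $\epsilon\le f_0|N|/8$.

For ii), note that $g_x$ does not vanish identically. Otherwise $g$ would depend only on $y$, and $\int e^g\,dP_X=1$ would force $g=0$. The same holds for $g_y$. By analyticity, $g$ is regular of rank $\nu$ on an open set of probability one. Choose a compact subset $K$ of it with $P(K)\ge1-\epsilon$, and apply Proposition 1. On each cell $A$ that meets $K$, the number $c_A$ lies between the infimum and the supremum of $g$. Hence $|g-c_A|\le C_\epsilon4^{-j}$ there. Choose $j$ as in the proof of Theorem 2. ∎

## Appendix IV. Proof of Theorem 3

Let $\Omega=([1,2]\times[0,1])^2$ and
$$F(x,y)=\frac{x_2+y_2}{x_1+y_1}.$$
Up to reflections, each of the four components of the support is $\Omega$, with $g=\log(1\pm F/2)$. With $e=(1,0)^\top$, we have
$$F_x=F_y=\frac{(-F,1)^\top}{x_1+y_1},\qquad F_{xy}=-\frac{eF_y^\top+F_xe^\top}{x_1+y_1}.$$
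Row and column operations with the border remove $F_{xy}$ from $B_F$. Hence $g$ is regular of rank $2$, and ii) follows from Theorems 1 and 2. All four partial derivatives are nonzero in the interior of $\Omega$, so i) follows from Theorem 1 ii) and a grid of cubes. It remains to prove iii).

### A. The Upper Bound

Fix an integer $N\geq2$. Let the first two rounds also record the signs of $x_1$ and $y_1$, so that we may work on $\Omega$. Let the first round also record a number $\hat x_1$ with $|x_1-\hat x_1|\le1/N$.

We maintain the following invariant. After $2i$ rounds, each cell has numbers $a_i$ and $f_i$ such that, throughout the cell,
$$F-f_i=O(N^{-i}),\qquad x_2-f_ix_1-a_i=O(N^{-i}).$$
Initially $a_0=f_0=0$.

Round $2i+1$ records $a$, the value of $x_2-f_ix_1$ rounded to a multiple of $N^{-i-1}$. This takes $O(N)$ values on each cell. Since $F-f_i=O(N^{-i})$, the quantity
$$f_i+\frac{a+y_2-f_iy_1}{\hat x_1+y_1}$$
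differs from $F$ by $O(N^{-i-1})$. On the current cell it depends only on $y$.

Round $2i+2$ records this quantity rounded to a multiple of $N^{-i-1}$, which again takes $O(N)$ values. Call the result $f_{i+1}$. The invariant is restored with $a_{i+1}=a-(f_{i+1}-f_i)\hat x_1$.

After $2j$ rounds there are $O(N^{2j+1})$ cells, and $g$ oscillates by $O(N^{-j})$ on each. Lemma 1 gives loss $O(N^{-2j})$, as required.

### B. The Lower Bound

Take a $t$-round tree with at most $k$ cells and loss $\eta^2$. By Theorem 1, $\eta>0$. Restrict the tree to $\Omega$, and from now on let $Z=(X,Y)$ be uniform on $\Omega$. Let $A_i$ be the cell containing $Z$ after $i$ rounds.

Write $V\preceq\delta$ if, for every $\epsilon>0$, there is an $M$ depending only on $\epsilon$ and $t$ such that $\Pr(|V|>M\delta)\le\epsilon$. Such bounds can be added and multiplied without any independence assumption. Say that *level $i$ has precision $\delta$* if $F(Z)-f(A_i)\preceq\delta$ for some function $f$ of the cell.

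On $\Omega$, the density (1) is at least $1/4$, and $F=2(e^g-1)$ is bounded. By Lemma 1, level $t$ therefore has precision $\eta$. We now move up the tree two rounds at a time.

**Step 1: cells are spread in their first coordinates.** Let $Z'$ be an independent copy of $Z$ given $A_i$. We claim that
$$\frac1{|X_1-X_1'|\,|Y_1-Y_1'|}\preceq k\eta^2.\tag{11}$$
Write $A_t=A^1\times A^2$, and let $f=f(A_t)$ be the level-$t$ approximation. Draw $Z''$ uniformly from $A_t$, conditionally independently of $Z$ and $Z'$. The point $(X,Y'')$ is uniform on $A_t$, so
$$(X_2-fX_1)+(Y_2''-fY_1'')\preceq\eta .$$
Given $(A_t,Z',Z'')$, the vector $X$ is uniform on $A^1$. The set of $x$ satisfying both
$$|x_2-fx_1+Y_2''-fY_1''|\le M\eta\quad\text{and}\quad|x_1-X_1'|\le\frac{\epsilon|A^1|}{M\eta}$$
has area at most $4\epsilon|A^1|$. Hence $|A^1|/|X_1-X_1'|\preceq\eta$. In the same way, $|A^2|/|Y_1-Y_1'|\preceq\eta$. Finally, $\mathbb E[1/|A_t|]\le k$ gives $1/|A_t|\preceq k$. Multiplying these three bounds proves (11).

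**Step 2: if level $i\ge2$ has precision $\delta$, then level $i-2$ has precision $\delta k\eta^2$.** Subtract the identities
$$x_2'-x_2=(x_1'+y_1)\,[F(x',y)-F(x,y)]+(x_1'-x_1)F(x,y)$$
written at $y$ and at $y'$. This gives
$$|x_1-x_1'|\,|F(x,y)-F(x,y')|\le4|F(x',y)-F(x,y)|+4|F(x',y')-F(x,y')|.\tag{12}$$
The same inequality holds with the roles of $x$ and $y$ exchanged.

By symmetry, assume that round $i-1$ is an $X$-round and round $i$ is a $Y$-round. Given $A_{i-2}=S^1\times S^2$, draw $X,\tilde X$ from $S^1$ and $Y,Y'$ from $S^2$, uniformly and independently. Then draw $X'$ uniformly from the part of $S^1$ that contains $X$ after round $i-1$.

The points $(X,Y)$ and $(X',Y)$ are each uniform on $\Omega$, and they lie in the same level-$i$ cell. Thus $F(X',Y)-F(X,Y)\preceq\delta$, and likewise with $Y'$ in place of $Y$. The points $(X,Y)$ and $(X',Y')$ are independent copies given $A_{i-1}$. Combining (11) and (12),
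$$\frac{F(X,Y)-F(X,Y')}{|Y_1-Y_1'|}\preceq\delta k\eta^2.\tag{13}$$

Since $(\tilde X,Y,Y')$ has the same law as $(X,Y,Y')$, the bound (13) also holds for $\tilde X$. The exchanged form of (12) then yields $F(X,Y)-F(\tilde X,Y)\preceq\delta k\eta^2$. Using (13) for $\tilde X$ once more, together with $|Y_1-Y_1'|\le1$, we obtain
$$F(X,Y)-F(\tilde X,Y')\preceq\delta k\eta^2 .$$
These two points are independent copies given $A_{i-2}$. For independent copies $V$ and $V'$, we have $\Pr(|V-\operatorname{med}V|>s)\le2\Pr(|V-V'|>s)$. Taking $f(A_{i-2})$ to be a conditional median of $F$ completes the step.

**Step 3: conclusion.** After $j=\lfloor t/2\rfloor$ applications of Step 2, level $0$ or level $1$ has precision $\eta(k\eta^2)^j$. At that level one of the two variables, say $Y$, has not been split. Since $\partial F/\partial y_2\ge1/4$, every function $f$ of the cell satisfies $\Pr(|F-f|\le s)\le8s$. Hence $\eta(k\eta^2)^j\ge c$, that is, $\eta^2\ge ck^{-2j/(2j+1)}$. ∎

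## Appendix V. Proof of Corollary 3

For i), a subtree with $k\ge2$ cells has $k\le1/b_n$, so its penalty is at least $k^{3/2}/\sqrt n$. By Theorem 1 ii), its loss is at least $ck^{-2/d}$. Comparing $k$ with $n^{d/(3d+4)}$ shows that one of these terms is at least $cn^{-2/(3d+4)}$. The one-cell tree has constant positive loss.

For ii), first fix a partition into $k$ product cells, and let $M=\sup_K|g|$. We claim that
$$\mathbb E|\hat i_\pi-D_\pi|\le\frac{M+2e^M}{\sqrt n}+\frac{5k}n.\tag{14}$$
Let $a_A=P_X(A^1)$ and $T_A=\hat P_n(A^1\times\mathbb R^q)/a_A$, and define $T_A'$ similarly for $Y$. Then
$$\hat i_\pi=\sum_A\hat P_n(A)\Big[\log\frac{\hat P_n(A)}{P(A)}+c_A-\log T_A-\log T_A'\Big].$$
The first of these four sums lies between $0$ and the $\chi^2$ divergence, whose mean is at most $k/n$. The second differs from $D_\pi$ by at most $M/\sqrt n$ in mean. For the third, write $\sum_A\hat P_n(A)\log T_A$ as
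$$\sum_AP(A)(T_A-1)+\sum_A(\hat P_n(A)-P(A))(T_A-1)-\sum_A\hat P_n(A)(T_A-1-\log T_A).$$
We bound the mean absolute value of each part.

- The first part is a centred empirical average of $\sum_A\mathbf 1_{A^1}(x)P(A)/a_A$. This function is at most $e^M\sum_A\mathbf 1_{A^1}(x)P_Y(A^2)\le e^M$, so the part contributes at most $e^M/\sqrt n$.
- The second contributes at most $k/n$, by Cauchy–Schwarz and $P(A)\le a_A$.
- The third is nonnegative, with mean at most $\sum_AP(A)\,\mathbb E[T_A+T_A^{-1}-2\mid Z_1\in A]$. Under this conditioning, $na_AT_A-1$ is binomial with parameters $n-1$ and $a_A$. Thus $\mathbb ET_A\le1+1/(na_A)$ and $\mathbb ET_A^{-1}\le1$, and the part contributes at most $k/n$.

The sum involving $T_A'$ is treated in the same way. This proves (14).

Now build the tree of Theorem 2 i) with $\hat g$ in place of $g$ and $\eta=n^{-1/(m+3)}$. It has $O_P(\eta^{-m-1})$ cells, and $g$ oscillates by at most $C\eta+2\sup_K|\hat g-g|$ on each. Its loss is therefore $O_P(\eta^2)$. Applying (14) conditionally on $\hat g$, and using $i_n-I(X;Y)=O_P(n^{-1/2})$, we obtain
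$$|i_n-\hat i_\pi|=O_P\big(n^{-1/2}+\eta^2+\eta^{-m-1}/n\big)=O_P\big(n^{-2/(m+3)}\big).\qquad∎$$
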